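# Supertags from raw text: With a full-rank lexicon, companionship is (almost) all you need

Claude

*Autonomous unpublished manuscript*

## Abstract

The companionship principle requires the roots and substitution sites of a supertag sequence to cancel, label by label. It has been used to constrain supervised supertaggers. We show that it can also replace the supervision. We assume that words are drawn independently given hidden states that carry their supertags, and that the word distributions of the states are linearly independent. Every word may be ambiguous, and the grammar may be any distribution over state sequences that obeys the principle. We prove that:

1. among models whose states have distinct net valencies, the distribution of raw sentences determines the hidden language up to renaming, for every grammar;
2. for supertags of bounded size, a well-conditioned lexicon and a grammar with an inverse-polynomial *margin*, the lexicon can be learned in polynomial time, up to renaming and to merging states of equal net valency;
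3. the margin is positive for almost every grammar with a sufficiently large length bound, and has explicit polynomial lower bounds for two families of inventories.

The exponent of the sample complexity is linear in the supertag size, and we prove that this is necessary.

## 1 Introduction

A supertag describes how a word combines with the rest of its sentence, so that little remains to be done once supertags are known (Bangalore and Joshi, 1999). Petit, Corro and Yvon (2023) applied this idea to graph-based semantic parsing. Their supertagger enforces the *companionship principle* (CP): for each label, a sentence has as many roots as substitution sites. On the hardest structural test of COGS (Kim and Linzen, 2020), this constraint raises their sentence-level supertagging accuracy from 9% to 75%.

This invites the question of how much information the constraint carries. Their system reads its supertags off annotated semantic graphs. We consider a learner that sees only sentences and is told neither the supertags, nor the labels, nor the grammar formalism. It knows only that some version of the CP holds.

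With one supertag per word, the CP is a linear equation on word counts. The difficulty is lexical ambiguity, which makes that equation false. To our knowledge, earlier guarantees for learning ambiguous lexicons all assume a particular hidden process, such as a Markov chain or a restricted tree model. Several also assume unambiguous "anchor" words.

Our starting point is that the CP is a continuous symmetry of the distribution of supertag sequences. A lexicon of full rank changes the coordinates of this symmetry but preserves it. The symmetry solves a linear system, and its eigenspaces give the lexicon.

All results assume conditionally independent words and a lexicon of full rank. We make five contributions:

- for states with distinct net valencies, we prove that the hidden language is identifiable for every grammar, and we determine when a strictly positive lexicon is identifiable (Theorem 1);
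- we give a learning algorithm that is polynomial for bounded supertag size, under a margin condition (Theorem 2);
- we deduce that any bounded word-level loss for predicting net valencies can then be minimized from raw text (Theorem 3);
- we establish the margin for almost every grammar, for all grammars over inventories without repeated differences, and for all grammars with context-free derivations over *irregular* inventories (Theorems 4 and 5);
- we show that the exponent of the algorithm is optimal up to a constant factor (Theorem 6).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $e_s$ for a standard basis vector. The norm $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor, and $\operatorname{dist}$ is the associated distance. The pseudoinverse of $W$ is $W^+$. The operator $X^{(i)}$ applies the matrix $X$ to the $i$-th index of a tensor. The sequence $\mathbf s[i\to t]$ is $\mathbf s$ with its $i$-th element replaced by $t$.

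## 2 Supertagging without annotations

### 2.1 Generative model

**Balances.** Let $L$ be a finite set of labels. Following Petit et al. (2023), a supertag is a multiset of roots $(l,+)$ and substitution sites $(l,-)$. Words that trigger no concept receive the empty supertag. The *balance*, or net valency, of a supertag is the vector in $\mathbb Z^L$ that counts roots minus sites for each label. A sequence satisfies the CP when its balances sum to zero.

**Models.** A *model* over a finite vocabulary $V$ consists of:

1. a set $S$ of $m$ *states*, where state $s$ carries a supertag with at most $d$ elements and balance $q(s)$, and some balance is nonzero;
2. a *grammar* $P$, which is any probability distribution over finite nonempty state sequences satisfying the CP, such that every state occurs with positive probability;
3. a *lexicon* $W\in\mathbb R^{V\times S}$, whose columns are linearly independent probability vectors.

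We draw $\mathbf s$ from $P$ and then draw each word $w_i$ independently from column $s_i$ of $W$. The distribution $T$ of the sentence $\mathbf w$ is the *text* of the model. Viewing the restrictions of $P$ and $T$ to length $n$ as tensors, we have
$$T_n=W^{\otimes n}P_n .$$

The grammar may express reentrancies, crossing dependencies, free word order or correlations across a whole sentence. All entries of $W$ may be positive.

**Learning target.** Let $\Omega=q(S)$. A model is *separated* if distinct states have distinct balances. In general, states may share a balance, for example two kinds of modifiers or two semantic classes with the same supertag.

For $c\in\mathbb Z^L$, let $I_c$ be the diagonal 0/1 matrix that selects the states of balance $c$. We aim to recover the projectors
$$\Pi_c=WI_cW^+,\qquad c\in\Omega .$$
The matrix $\Pi_c$ fixes the columns of $W$ of balance $c$ and annihilates the others. Therefore
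$$\Pr[\mathbf w,\ q(s_1)=c_1,\dots,q(s_n)=c_n]=\big((\Pi_{c_1}\otimes\dots\otimes\Pi_{c_n})T_n\big)_{\mathbf w}.\tag{1}$$
So the projectors turn the distribution of raw text into the distribution of annotated text.

In a separated model they also give the lexicon. For $c=q(s)$ we have $We_s=\Pi_c\Pi_c^\top\mathbf 1/\|\Pi_c^\top\mathbf 1\|^2$, and the denominator is at least 1.

### 2.2 The CP as a symmetry

Without the CP the task is hopeless. For any invertible stochastic matrix $M$, the pairs $(WM,P_n)$ and $(W,M^{\otimes n}P_n)$ produce the same text.

For a matrix $X$, define $X\cdot P_n=\sum_{i\in[n]}X^{(i)}P_n$. Let $Q_l$ be the diagonal matrix with entries $q_l(s)$. The CP says exactly that
$$Q_l\cdot P_n=0\qquad\text{for all } l,n.\tag{2}$$
Hence $Y=WQ_lW^+$ solves $Y\cdot T_n=0$. This system is linear in $Y$, and its coefficients depend only on the text.

We call a separated model *rigid* if every real $X$ with $X\cdot P_n=0$ for all $n$ is diagonal.

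## 3 Identifiability

**Theorem 1.** *Let $T$ be the text of a model. Models of $T$ may have different states and labels.*

*(a) There is a set $\mathcal L$ of sequences of vectors in some $\mathbb Z^p$, depending only on $T$, with the following property. For every model of $T$, some homomorphism $\mathbb Z^p\to\mathbb Z^L$ maps $\mathcal L$, letter by letter, onto the set of balance sequences of positive probability.*

*(b) For any two separated models of $T$, there are a bijection $\pi:S\to S'$ and numbers $a_s>0$ such that*
$$P'(\pi(s_1)\cdots\pi(s_n))=a_{s_1}\cdots a_{s_n}\,P(s_1\cdots s_n).$$
*In particular, their grammars generate the same language up to renaming.*

*(c) If one separated model of $T$ is rigid, then all separated models of $T$ have the same lexicon and grammar up to renaming. If a separated model with a strictly positive lexicon is not rigid, then $T$ has a separated model whose lexicon differs from it under every renaming.*

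*Proof.* We use standard facts about complex linear algebraic groups (Borel, 1991, §8 and Corollary 11.3). A torus is a group isomorphic to some $(\mathbb C^*)^p$. Its image under a morphism of algebraic groups is a torus, and its representations split into joint eigenspaces indexed by $\mathbb Z^p$. Every torus lies in a maximal torus, and all maximal tori are conjugate.

(a) Let $U\subseteq\mathbb C^V$ be the smallest subspace such that $T_n\in U^{\otimes n}$ for all $n$. Consider the algebraic group
$$G=\{g\in\mathrm{GL}(U): g^{\otimes n}T_n=T_n\text{ for all }n\}.$$
Fix a maximal torus $\mathbb T\cong(\mathbb C^*)^p$ of $G$. Let $U=\bigoplus_\chi U_\chi$ be its decomposition into joint eigenspaces, with projectors $\Pi^*_\chi$. Define $\mathcal L$ as the set of sequences $\chi_1\cdots\chi_n$ such that $(\bigotimes_i\Pi^*_{\chi_i})T_n\ne0$.

Take any model of $T$. The complex range of $W$ contains $U$. For $z\in(\mathbb C^*)^L$, put $g_z=\sum_c z^c\,\Pi_c$, where $z^c=\prod_l z_l^{c_l}$. This map is invertible on the range of $W$, and it fixes every $T_n$ by the CP. By minimality it preserves $U$. Distinct monomials are linearly independent, so each $\Pi_c$ preserves $U$ too.

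The restrictions of the $g_z$ to $U$ form a torus of $G$, which lies in $g\mathbb Tg^{-1}$ for some $g\in G$. Composing the characters of $\mathbb T$ with $z\mapsto g^{-1}g_zg$ gives a homomorphism $\Lambda:\mathbb Z^p\to\mathbb Z^L$ such that
$$\Pi_c|_U=g\Big(\sum_{\chi:\Lambda\chi=c}\Pi^*_\chi\Big)g^{-1}.\tag{3}$$
Since $g$ fixes $T_n$,
$$\Big(\bigotimes_i\Pi_{c_i}\Big)T_n=g^{\otimes n}\sum_{\chi_1,\dots,\chi_n:\ \Lambda\chi_i=c_i}\Big(\bigotimes_i\Pi^*_{\chi_i}\Big)T_n .$$
By (1), the left side is nonzero exactly when $c_1\cdots c_n$ has positive probability. The terms on the right lie in independent subspaces, so their sum is nonzero exactly when one of them is.

(b) In a separated model every state occurs, so (1) shows that each of the $m$ projectors is nonzero on $U$. Thus $U$ is the whole range of $W$. The projectors have rank one, so by (3) the columns of $W$ span the lines $gU_\chi$. Likewise, the columns of $W'$ span the lines $g'U_\chi$ for some $g'\in G$.

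Therefore $g'g^{-1}We_s=a_sW'e_{\pi(s)}$ for a bijection $\pi$ and nonzero complex numbers $a_s$. Apply $(g'g^{-1})^{\otimes n}$ to $T_n=W^{\otimes n}P_n$. The result is still $T_n=W'^{\otimes n}P'_n$. Since $W'^{\otimes n}$ is injective, we obtain the stated identity with complex $a_s$. Taking absolute values makes them positive.

(c) By the proof of (b), $W'=WM$ for a real invertible $M$, and then $P_n=M^{\otimes n}P'_n$. By (2), $(MQ'_lM^{-1})\cdot P_n=0$. If the first model is rigid, all the matrices $MQ'_lM^{-1}$ are diagonal. The joint eigenspaces of the $Q'_l$ are the coordinate lines, so $M$ is a permutation matrix up to column scaling. The columns of both lexicons sum to one, so $M$ is a permutation matrix.

Conversely, suppose that $W>0$ and that a non-diagonal $X$ satisfies $X\cdot P_n=0$ for all $n$. Then $(e^{\varepsilon X})^{\otimes n}P_n=P_n$. Let $D$ be the diagonal matrix of column sums of $We^{\varepsilon X}$, and set
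$$W'=We^{\varepsilon X}D^{-1},\qquad P'_n=D^{\otimes n}P_n .$$
For small $\varepsilon>0$, $W'$ is a lexicon, and $P'$ is nonnegative with the same support as $P$. We have $W'^{\otimes n}P'_n=T_n$, so $P'$ has total mass one. Finally, $e^{\varepsilon X}D^{-1}$ is non-diagonal and close to the identity, so it is not a permutation matrix. ∎

Part (b) has no exceptional set of grammars. It shows that the text determines the number of supertags and all the counting constraints that they satisfy, even when it does not determine the lexicon. The lexicon can indeed be undetermined: for a grammar with only the sequences $s_1t_1$ and $s_2t_2$, recovering it amounts to factorizing a matrix of rank two.

## 4 Learning the lexicon

The system $Y\cdot T_n=0$ has $|V|^n$ equations, and undoing the lexicon at every position can amplify errors exponentially in $n$. We now replace it with a small system whose coefficients can be estimated.

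### 4.1 Subsequence statistics

For a sequence $\mathbf s$, let
$$B_j(\mathbf s)=\sum_{i_1<\dots<i_j}e_{s_{i_1}}\otimes\dots\otimes e_{s_{i_j}},\qquad B_0(\mathbf s)=1 .$$
This tensor counts the subsequences of length $j$. Write $B_{\le k}=(B_0,\dots,B_k)$ and define two linear maps:
$$\mathcal A_k(X)=\mathbb E\sum_i\sum_{t\in S}X_{t,s_i}\,B_{\le k}(\mathbf s[i\to t]),\qquad X\in\mathbb R^{S\times S},$$
$$\mathcal T_k(Y)=\mathbb E\sum_i\sum_{v\in V}Y_{v,w_i}\,B_{\le k}(\mathbf w[i\to v]),\qquad Y\in\mathbb R^{V\times V}.$$
We use them only when $\mathbb E|\mathbf w|^{k+1}$ is finite. The component that comes from $B_j$ is called *level $j$*. The map $\mathcal T_k$ is an average over raw sentences.

These maps integrate $B_{\le k}$ against the signed measures $X\cdot P_n$ and $Y\cdot T_n$. If $YW=WX$, then $Y\cdot T_n=W^{\otimes n}(X\cdot P_n)$. Moreover, $\mathbb E[B_j(\mathbf w)\mid\mathbf s]=W^{\otimes j}B_j(\mathbf s)$ for every sequence $\mathbf s$. Hence
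$$YW=WX\quad\Longrightarrow\quad\mathcal T_k(Y)_j=W^{\otimes j}\mathcal A_k(X)_j\quad\text{for all }j\le k.\tag{4}$$
Only $k$ copies of $W$ appear here, whatever the sentence length.

**The margin.** Let $\mathcal D$ be the span of the matrices $I_c$. For $\alpha\in\mathbb Z^L$, we call $X$ an *$\alpha$-shift* if $X_{t,s}=0$ unless $q(t)-q(s)=\alpha$. Thus a shift combines substitutions that all unbalance a sentence in the same way.

A grammar has *margin $\gamma$ at order $r$* if
$$\|\mathcal A_r(X)\|\ge\gamma\operatorname{dist}(X,\mathcal D)\qquad\text{for every }\alpha\text{ and every }\alpha\text{-shift }X.$$
The condition concerns one $\alpha$ at a time and does not involve the lexicon. Section 7 verifies it with $r=1$ and $r=5$.

**Theorem 2.** *Let $r\ge1$, $k=r+4d$ and $\sigma,\gamma,\delta,\varepsilon\in(0,1]$. Consider a model such that:*

- *the singular values of $W$ are at least $\sigma$;*
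- *$P$ has margin $\gamma$ at order $r$;*
- *$\mathbb E|\mathbf w|^{2k+2}\le\bar n^{2k+2}$.*

*There is a randomized algorithm that receives only the numbers $m,d,r,\bar n,\sigma,\gamma,\delta,\varepsilon$ and*
$$N=f(k)\left(\frac{\bar n\,|V|}{\sigma\gamma\delta}\right)^{O(k)}\varepsilon^{-2}$$
*independent sentences over $V$, where $f$ depends only on $k$. With probability at least $1-\delta$, it returns $|\Omega|$ matrices that, in some order, satisfy $\|\widehat\Pi_c-\Pi_c\|\le\varepsilon$ for all $c\in\Omega$. Its expected running time is polynomial in $N$.*

Running time counts arithmetic operations, with the usual matrix decompositions as polynomial-time primitives. The next two subsections prove the theorem.

### 4.2 Separating the shifts

The margin does not explicitly prevent different shifts from cancelling each other. The CP does: after one substitution in a grammatical sequence, the total balance reveals the shift.

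**Lemma 1.** *If $P$ has margin $\gamma$ at order $r$ and $k=r+4d$, then every $X\in\mathbb R^{S\times S}$ satisfies*
$$\operatorname{dist}(X,\mathcal D)\le f_0(k)\,m^{6d+2}\,\gamma^{-1}\|\mathcal A_k(X)\|,$$
*where $f_0$ depends only on $k$.*

*Proof.* Write $X=\sum_\alpha X_\alpha$, where $X_\alpha$ is an $\alpha$-shift. There are at most $m^2$ terms, and each has $\|\alpha\|_1\le2d$. The operator $\partial_lX=Q_lX-XQ_l$ multiplies $X_\alpha$ by $\alpha_l$.

We first bound the effect of $\partial_l$. Write $q_l(\mathbf s)=\sum_iq_l(s_i)$. If $\mathbf s$ satisfies the CP, then
$$(\partial_lX)_{t,s_i}=q_l(\mathbf s[i\to t])\,X_{t,s_i}.$$
So applying $\partial_l$ to $X$ amounts to multiplying the statistics $B_j$ by $q_l$. For every sequence $\mathbf s$,
$$q_l(\mathbf s)B_j(\mathbf s)=\sum_{a=1}^{j}Q_l^{(a)}B_j(\mathbf s)+\sum_{a=1}^{j+1}\langle q_l,B_{j+1}(\mathbf s)\rangle_a ,$$
where $\langle q_l,\cdot\rangle_a$ contracts index $a$ with the vector $(q_l(s))_{s\in S}$. The first sum accounts for positions inside the chosen subsequence, and the second for positions outside it.

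The two sums are linear maps of operator norm at most $jd$ and $(j+1)d\sqrt m$. Therefore, for $j<k$ and $|b|\le2d$,
$$\|\mathcal A_j((\partial_l-b)X)\|\le3kd\sqrt m\,\|\mathcal A_{j+1}(X)\|.\tag{5}$$

Next, for $\|\alpha\|_1\le2d$, consider the interpolation polynomial
$$g_\alpha(x)=\prod_{l\in L}\ \prod_{\substack{b\in\mathbb Z,\ |b|\le|\alpha_l|\\ b\ne\alpha_l}}\frac{x_l-b}{\alpha_l-b}.$$
It has $2\|\alpha\|_1\le4d$ linear factors, and $g_\alpha(\alpha)=1$. It has two further properties at integer points $x$ with $\|x\|_1\le2d$:

- If $g_\alpha(x)\ne0$, then each $l$ satisfies $x_l=\alpha_l$ or $|x_l|>|\alpha_l|$. So either $x=\alpha$ or $\|x\|_1>\|\alpha\|_1$.
- Up to sign, the factor for label $l$ is a product of $2|\alpha_l|$ consecutive integers divided by $(2|\alpha_l|)!$. Its absolute value is at most $2^{|x_l|+|\alpha_l|}$, so $|g_\alpha(x)|\le16^d$.

Substituting $\partial_l$ for $x_l$ in $g_\alpha$ gives an operator that maps $X$ to $\sum_xg_\alpha(x)X_x$. The denominators are nonzero integers, so applying (5) once per factor gives
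$$\Big\|\sum_xg_\alpha(x)\,\mathcal A_r(X_x)\Big\|\le\rho,\qquad\text{where }\rho=(3kd\sqrt m)^{4d}\|\mathcal A_k(X)\|.$$
By the two properties,
$$\|\mathcal A_r(X_\alpha)\|\le\rho+16^dm^2\max_{\|x\|_1>\|\alpha\|_1}\|\mathcal A_r(X_x)\|.$$
Downward induction on $\|\alpha\|_1\in\{0,\dots,2d\}$ yields $\|\mathcal A_r(X_\alpha)\|\le(2d+1)(16^dm^2)^{2d}\rho$. Finally, $\operatorname{dist}(X,\mathcal D)\le\gamma^{-1}\sum_\alpha\|\mathcal A_r(X_\alpha)\|$, and the sum has at most $m^2$ terms. ∎

### 4.3 Algorithm

Let $\widehat{\mathcal T}$ be the empirical version of $\mathcal T_k$, and let $\Delta=\delta\sigma/(3dm^3)$. The parameter $\tau>0$ is chosen in the proof.

1. Form the linear map $y\mapsto(\widehat{\mathcal T}(e_vy^\top))_{v\in V}$. Let the columns of $\widehat U\in\mathbb R^{V\times m}$ be its top $m$ right singular vectors.
2. Define $\widehat{\mathcal M}(Z)=\widehat{\mathcal T}(\widehat UZ\widehat U^\top)$. Draw an $m\times m$ matrix $\Gamma$ of independent standard Gaussians, and compute
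$$Z=\arg\min_{Z'}\ \|Z'-\Gamma\|^2+\tau^{-2}\|\widehat{\mathcal M}(Z')\|^2.$$
3. Group the eigenvalues of $Z$ that lie within $\Delta/2$ of each other. For the spectral projector $E$ of each group, return $\widehat UE\widehat U^\top$.

*Proof of Theorem 2.* Call a number *moderate* if it has an explicit upper bound of the form $f(k)(\bar n|V|/(\sigma\gamma\delta))^{O(k)}$, independent of $N$, $\tau$ and $\varepsilon$. Write $a\lesssim b$ if $a$ is at most a moderate number times $b$. Call a quantity *small* if it is below the inverse of a suitable moderate number.

Since $m\le|V|$, Lemma 1 and (4) give
$$YW=WX\quad\Longrightarrow\quad\operatorname{dist}(X,\mathcal D)\lesssim\|\mathcal T_k(Y)\|.\tag{6}$$

**Sampling.** We have $\|B_j(\mathbf w)\|\le|\mathbf w|^j$. So the linear map contributed by one sentence has norm at most $(k+1)\sqrt{|V|}\,|\mathbf w|^{k+1}$. Thus $\|\mathcal T_k\|$ is moderate, and
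$$\mathbb E\|\widehat{\mathcal T}-\mathcal T_k\|^2\le(k+1)^2|V|\,\bar n^{2k+2}/N.$$
Put $\eta=N^{-1/2}$. By Markov's inequality, $\|\widehat{\mathcal T}-\mathcal T_k\|\lesssim\eta$ with probability at least $1-\delta/3$. Fix such a sample. We will choose $\tau$ and $N$ so that $\tau$ and $\eta/\tau$ are small.

**Step 1 finds the range of the lexicon.** Let $Fy=(\mathcal T_k(e_vy^\top))_{v\in V}$. If $y^\top W=0$, then $Fy=0$ by (4) with $X=0$.

Now let $y$ be a unit vector in the range of $W$. Some state $s$ has $|(W^\top y)_s|\ge\sigma/\sqrt m$. There is a state $t\ne s$, because a nonzero balance must be cancelled. Set $X=e_ty^\top W$ and $Y=We_ty^\top$. Then $YW=WX$, and $X_{t,s}$ is an off-diagonal entry. By (6) and the Cauchy–Schwarz inequality,
$$\sigma/\sqrt m\le\operatorname{dist}(X,\mathcal D)\lesssim\|\mathcal T_k(Y)\|\le\|Fy\|.$$

So the row space of $F$ is the range of $W$, and the inverse of its $m$-th singular value is moderate. The map $F$ is a rearrangement of the entries of $\mathcal T_k$, so its estimation error is $\lesssim\eta$. By the perturbation theorem for singular subspaces (Wedin, 1972), the range of $W$ has an orthonormal basis $U$ with $\|\widehat U-U\|\lesssim\eta$.

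Put $J=U^\top W$, so that $W=UJ$. The singular values of $J$ lie in $[\sigma,\sqrt m]$. The map $\mathcal M(Z)=\mathcal T_k(UZU^\top)$ satisfies $\|\widehat{\mathcal M}-\mathcal M\|\lesssim\eta$. For every $Z$, the matrices $Y=UZU^\top$ and $X=J^{-1}ZJ$ satisfy $YW=WX$.

**Step 2 finds an approximate symmetry.** We have $Z=\mathcal R\Gamma$, where
$$\mathcal R=(I+\tau^{-2}\widehat{\mathcal M}^\top\widehat{\mathcal M})^{-1}$$
is symmetric with operator norm at most one. Comparing the objective at $Z$ and at $0$ gives $\|\widehat{\mathcal M}(Z)\|\le\tau\|\Gamma\|$.

With probability at least $1-\delta/3$, we have $\|\Gamma\|^2\le3m^2/\delta$. Then $\|\mathcal M(Z)\|\lesssim\tau$, and (6) gives
$$J^{-1}ZJ=\sum_{c\in\Omega}\lambda_cI_c+\Xi,\qquad\|\Xi\|\lesssim\tau,\qquad\lambda_c=\frac{\operatorname{tr}(I_cJ^{-1}ZJ)}{\operatorname{tr}I_c}.\tag{7}$$

**The numbers $\lambda_c$ are far apart.** Fix distinct $c,c'\in\Omega$. By (7), $\lambda_c-\lambda_{c'}=\langle\Phi,Z\rangle=\langle\mathcal R\Phi,\Gamma\rangle$ for a matrix $\Phi$ of moderate norm that does not depend on $\Gamma$. This difference is therefore Gaussian with standard deviation $\|\mathcal R\Phi\|$.

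Choose $l$ with $c_l\ne c'_l$, and let $Z_l=JQ_lJ^{-1}$. Then $|\langle\Phi,Z_l\rangle|\ge1$ and $\|Z_l\|\le dm/\sigma$. By (2) and (4), $\mathcal M(Z_l)=0$.

The matrix $\mathcal RZ_l$ minimizes the objective of step 2 with $Z_l$ in place of $\Gamma$. Comparing with the candidate $Z_l$ gives
$$\|\mathcal RZ_l-Z_l\|\le\tau^{-1}\|\widehat{\mathcal M}(Z_l)\|\lesssim\eta/\tau.$$
As $\eta/\tau$ is small, $|\langle\mathcal R\Phi,Z_l\rangle|=|\langle\Phi,\mathcal RZ_l\rangle|\ge1/2$. Hence $\|\mathcal R\Phi\|\ge\sigma/(2dm)$, and
$$\Pr\big[|\lambda_c-\lambda_{c'}|<\Delta\big]\le2dm\Delta/\sigma.$$
There are at most $m^2/2$ pairs, so all gaps are at least $\Delta$ with probability at least $1-\delta/3$.

**Step 3 recovers the projectors.** As $\tau$ is small, $\|\Xi\|\le\Delta/8$. The first term in (7) is diagonal, so every eigenvalue of $Z$ lies within $\Delta/8$ of some $\lambda_c$. By continuity, the disc around $\lambda_c$ contains exactly $\operatorname{tr}I_c$ eigenvalues. The groups of step 3 thus correspond to the elements of $\Omega$.

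On the circle of radius $\Delta/2$ around $\lambda_c$, the resolvents of $\sum_c\lambda_cI_c$ and of $J^{-1}ZJ$ have operator norms at most $2/\Delta$ and $8/(3\Delta)$. Integrating the resolvent identity over this circle shows that the corresponding spectral projector $E$ of $Z$ satisfies
$$\|J^{-1}EJ-I_c\|\le3\|\Xi\|/\Delta\lesssim\tau.$$
Since $\Pi_c=UJI_cJ^{-1}U^\top$, we get $\|\widehat UE\widehat U^\top-\Pi_c\|\lesssim\tau$.

It remains to take $\tau=\varepsilon/K$ and $\eta\le\tau/K$ for a sufficiently large moderate $K$. This gives the stated $N$. Subsequence counts are computed by dynamic programming, and all other steps are linear algebra in dimension $|V|^{O(k)}$. ∎

## 5 Training objective

Petit et al. (2023) train their supertagger with a sum of word-level losses. Such losses suit our setting, because each term involves only one hidden state.

**Supervised loss.** Let $\Theta$ be a finite set of taggers, such as the networks of a given size and numerical precision. Let $\ell_\theta(\mathbf w,i,c)\in[0,1]$ be the loss of tagger $\theta$ at position $i$ when the correct balance is $c$. An example is a clipped and rescaled negative log-likelihood. The tagger may read the whole sentence. Its risk is
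$$R(\theta)=\mathbb E\Big[\frac1{|\mathbf w|}\sum_i\ell_\theta(\mathbf w,i,q(s_i))\Big].$$
The output classes are identified with $\Omega$ through the order in Theorem 2. In a separated model, predicting balances is the same as predicting supertags.

**Unsupervised loss.** We use the unbiased loss estimate from discrete denoising (Weissman et al., 2005; Moon et al., 2016), with the learned projectors in place of a known channel:
$$\widetilde\ell_\theta(\mathbf w)=\frac1{|\mathbf w|}\sum_i\sum_{c\in\Omega}\sum_{v\in V}(\widehat\Pi_c)_{v,w_i}\,\ell_\theta(\mathbf w[i\to v],i,c).$$

**Theorem 3.** *Suppose that the singular values of $W$ are at least $\sigma$, and that $\|\widehat\Pi_c-\Pi_c\|\le\varepsilon/(m\sqrt{|V|})$ for all $c$, with $\varepsilon\le1$. Given $O(m\sigma^{-2}\varepsilon^{-2}\log(2|\Theta|/\delta))$ fresh raw sentences, with probability at least $1-\delta$ every minimizer $\widehat\theta$ of the average of $\widetilde\ell_\theta$ satisfies*
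$$R(\widehat\theta)\le\min_{\theta\in\Theta}R(\theta)+4\varepsilon.$$

*Proof.* Condition on $\mathbf s$ and on all words except $w_i$. The conditional expectation of $(\Pi_c)_{v,w_i}$ is $(\Pi_cW)_{v,s_i}$. This equals $W_{v,s_i}$ if $q(s_i)=c$, and zero otherwise. So with exact projectors, $\mathbb E\,\widetilde\ell_\theta=R(\theta)$.

With exact projectors, we also have $|\widetilde\ell_\theta|\le\sqrt m/\sigma$, because
$$\sum_{c,v}|(\Pi_c)_{v,w}|\le\|W^+e_w\|_1\le\sqrt m/\sigma.$$
By Hoeffding's inequality and a union bound, all empirical averages are then within $\varepsilon$ of their means, with probability at least $1-\delta$. Using $\widehat\Pi_c$ changes each value by at most $\varepsilon$. Every risk is thus estimated within $2\varepsilon$. ∎

This proof uses no property of the grammar. One may therefore learn the projectors from one grammar and apply Theorem 3 to another with the same lexicon, for instance one with deeper recursion. Raw examples of the new structures then suffice to train a tagger for them.

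## 6 Related work

**Counting constraints.** Count invariants go back to categorial grammar (van Benthem, 1986). The name of the CP comes from Bonfante et al. (2009), and we use the version of Petit et al. (2023). Yokomori (2003) and Clark et al. (2011) use linear constraints on counts for grammatical inference. Their constraints hold for the observed symbols, whereas ours hold only for hidden ones.

**Unsupervised learning with guarantees.** Identifiability and spectral algorithms for hidden Markov models rely on conditional independence along the hidden chain (Mossel and Roch, 2006; Allman et al., 2009; Anandkumar et al., 2012). We share their assumption of a full-rank lexicon and borrow the idea of diagonalizing a random matrix.

The closest work on parsing is that of Hsu et al. (2012). They test the identifiability of parametric tree models numerically and give estimators for restricted families. Stratos et al. (2016) and Clark and Fijalkow (2020) use anchor words for tagging and for context-free grammars, respectively. Parley et al. (2026) study context-free languages of uniform depth. Theorems 1 and 2 need neither anchors nor a parametric family of hidden processes.

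**Symmetries of tensors.** Recovering hidden coordinates from a Lie algebra of symmetries is a known technique (Kayal, 2012). Kahle and Vill (2024) use the conjugacy of maximal tori to detect toric ideals. Brooksbank et al. (2024) show that diagonalizable derivations of a given tensor reveal supports defined by linear equations, and they prove uniqueness results. Theorem 1 transfers this mechanism to distributions over sentences.

These works take an ideal or a tensor as input, or assume that a polynomial can be evaluated exactly. We have only samples from a tensor of exponential size. Our main technical contributions are the reduction to subsequence statistics, Lemma 1, and the bounds of the next section.

## 7 Margins and sample complexity

### 7.1 Almost every grammar

The first result allows any number of states to share a balance.

**Theorem 4.** *Fix states and supertags such that every state occurs in some sequence satisfying the CP. For all sufficiently large $\bar n$, Lebesgue-almost every distribution over the sequences of length at most $\bar n$ that satisfy the CP has a positive margin at order 5.*

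*Proof.* By (2), the kernel of $\mathcal A_5$ always contains $\mathcal Q=\operatorname{span}\{Q_l\}\subseteq\mathcal D$. If the kernel equals $\mathcal Q$, the margin is positive. The entries of $\mathcal A_5$ are linear in $P$, and a nonzero minor vanishes only on a null set. So it suffices to find one grammar with finite support and kernel $\mathcal Q$.

Let $K=\{y\in\mathbb R^S:\sum_sy_sq(s)=0\}$. By concatenating sequences, we find a strictly positive integer vector in $K$. Take a large multiple of it, together with the sums of that multiple and each element of an integer basis of $K$. These vectors span $K$ and have all entries at least 5. For each of them, take a sequence with these counts in which the occurrences of each state are contiguous. Let $P$ be uniform over these sequences, and suppose that $\mathcal A_5(X)=0$.

For $t\ne u$, consider an occurrence of the subsequence $uutuu$ after one substitution. If its middle position is unmodified, that position lies outside the block of $u$. One side of it then contains at most one $u$, which is impossible. So the middle position is the modified one, and by contiguity it originally held $u$. The coordinate $uutuu$ of $\mathcal A_5(X)$ is thus a positive multiple of $X_{t,u}$.

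Hence $X=\operatorname{diag}(x)$. Level 1 now reads $\mathbb E[\langle x,B_1\rangle B_1]=0$, so $\mathbb E\langle x,B_1\rangle^2=0$. Thus $x$ is orthogonal to $K$, which means that $X\in\mathcal Q$. ∎

### 7.2 Explicit margins

For separated models we obtain quantitative bounds that hold without exception. Let $\mu_s$ be the expected number of occurrences of state $s$, and let $\mu_*=\min(1,\min_s\mu_s)$. For $\alpha\ne0$, define
$$S_\alpha=\{u\in S:q(u)-\alpha\in\Omega\}.$$
The inventory has *no repeated differences* if $|S_\alpha|\le1$ for all $\alpha\ne0$.

**Context-free derivations.** Suppose that every supertag has at most one root. Give those without a root the special root $\top$, which is not counted in balances. A derivation starts with one open site $\top$. Each open site is filled independently by a state $s$ with the matching root, chosen with probability $p_s$, and the sites of $s$ become open. The derivation must be finite almost surely.

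The nodes of the derivation are then ordered in any way, possibly at random. This covers lexicalized context-free grammars and linear context-free rewriting systems with one word per rule.

Let $\mathcal F\subseteq\mathbb R^S$ be spanned by the functions "$u$ has root $l$" and "number of sites of $u$ with label $l$", over all $l\in L\cup\{\top\}$. For $\beta\in(0,1]$, the inventory is *$\beta$-irregular* if
$$\operatorname{dist}(z,\mathcal F)\ge\beta\min(\|z_+\|,\|z_-\|)$$
for every $z$ supported in some $S_\alpha$. Here $z_+$ and $z_-$ are the positive and negative parts of $z$.

Such a $\beta$ exists exactly when no vector of $\mathcal F$ supported in an $S_\alpha$ has entries of both signs. Indeed, the distances to $\mathcal F$ and to $\mathcal F\cap\mathbb R^{S_\alpha}$ are equivalent seminorms on $\mathbb R^{S_\alpha}$. The condition does not involve the rule probabilities.

**Theorem 5.** *Consider a separated model with $\mathbb E|\mathbf w|^2\le\bar n^2$.*

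*(a) If the inventory has no repeated differences, then the grammar has margin $\mu_*$ at order 1.*

*(b) If the grammar has context-free derivations and the inventory is $\beta$-irregular, then the grammar has margin $\beta\mu_*^3/(3\bar n^2)$ at order 1.*

*Proof.* In a separated model, $0$-shifts belong to $\mathcal D$. Let $X$ be an $\alpha$-shift with $\alpha\ne0$. Write $t+\alpha$ for the state of balance $q(t)+\alpha$, when it exists. Put $x_t=X_{t+\alpha,t}$ in that case and $x_t=0$ otherwise. Then $\operatorname{dist}(X,\mathcal D)=\|x\|$.

Let $C_{u,t}\ge0$ be the expected number of ordered pairs of distinct positions holding $u$ and $t$. By definition,
$$\mathcal A_1(X)=\Big(\sum_t\mu_tx_t,\ \ Cx+\sum_t\mu_tx_t\,e_{t+\alpha}\Big).\tag{8}$$

(a) At most one entry $x_t$ is nonzero. Coordinate $t+\alpha$ of level 1 is then $(C_{t+\alpha,t}+\mu_t)x_t$, whose absolute value is at least $\mu_*|x_t|$.

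(b) We first show that $u\mapsto C_{u,t}/\mu_u$ belongs to $\mathcal F$ for each $t$. Let $l$ be the root of $u$, and let $\nu_l$ be the expected number of sites labelled $l$ that the derivation fills. Then $\mu_u=p_u\nu_l$.

Given that an address of the derivation tree is present and has label $l$, the subtree at that address is independent of the rest of the tree. We split the pairs counted by $C_{u,t}$ into two kinds:

- Pairs in which $t$ is not below $u$ contribute $p_u$ times a quantity depending only on $l$ and $t$. After division by $\mu_u$, this depends on $u$ only through its root.
- Pairs in which $t$ is below $u$ contribute $\mu_u$ times a sum over the sites of $u$. Each term is the expected number of occurrences of $t$ in a subtree filling that site, so it depends only on $t$ and the label of the site.

This proves the claim.

Define $z$ on $S_\alpha$ by $z_{t+\alpha}=\mu_tx_t/\mu_{t+\alpha}$, and let $a=\|\mathcal A_1(X)\|$. In (8), level 0 is $\langle\mu,z\rangle$, and level 1 is $\operatorname{diag}(\mu)(y+z)$ for some $y\in\mathcal F$. Therefore
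$$|\langle\mu,z\rangle|\le a,\qquad\operatorname{dist}(z,\mathcal F)\le a/\mu_*.$$
After changing the sign of $X$ if necessary, irregularity gives $\|z_-\|\le a/(\beta\mu_*)$. Since $\|\mu\|\le\bar n$,
$$\mu_*\|z_+\|\le\langle\mu,z_+\rangle\le a+\bar n\|z_-\|.$$
Thus $\|z\|\le3\bar na/(\beta\mu_*^2)$. The result follows from $\|x\|\le\bar n\|z\|/\mu_*$. ∎

For fixed $d$, Theorems 2 and 5(a) give a learner that is polynomial in $\bar n$, $|V|$, $1/\sigma$, $1/\mu_*$, $1/\delta$ and $1/\varepsilon$. Apart from the CP and the bounds on lengths and frequencies, nothing is assumed about the grammar.

**Random inventories.** Fix $d$ and the polarities of $m$ supertags of size $d$, and draw all their labels independently and uniformly from $L$. If $m=o(|L|^{d/2})$, then with probability tending to one the balances are distinct and there are no repeated differences.

Indeed, a violation is a linear relation with nonzero coefficients among $j\in\{2,3,4\}$ balances. It forces every label drawn for these supertags to be drawn at least twice, which has probability $O(|L|^{-jd/2})$. A union bound over $O(m^j)$ choices concludes.

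**A recursive example.** Linguistic inventories do repeat differences, because the same frame occurs with several roots. Consider these fourteen supertags, which generate both clausal and prepositional recursion:

| Kind | Root | Sites |
|---|---|---|
| Verbs ($2\times3$) | $\top$ or ccomp | {agent}, {agent, theme} or {agent, comp} |
| Nouns ($3\times2$) | agent, theme or pobj | none or {nmod} |
| Complementizer | comp | {ccomp} |
| Preposition | nmod | {pobj} |

Their balances are distinct. On each of the two grids, an element of $\mathcal F$ is a row function plus a column function. If such a function is nonzero and is supported on one line or on at most two cells, its support is a whole line and it is constant there.

Listing the differences shows that each $S_\alpha$ is either a line of three cells, or a set of at most two states other than the pair of function words. So the inventory is $\beta$-irregular for some $\beta>0$. Theorem 5(b) applies for every word order and all positive rule probabilities that satisfy the length bound.

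### 7.3 The exponent is necessary

At order 1, Theorem 2 uses $\bar n^{O(d)}$ sentences when all other parameters are fixed. No estimator can avoid an exponent linear in $d$.

**Theorem 6.** *Let $D\ge1$ and $d=4(D+1)$. There are $\varepsilon>0$ and two lexicons, depending only on $D$ and with singular values at least $1/2$, such that the following holds. For every large odd $n$, there is a grammar with sentences of length $n$, distinct balances, supertags of size at most $d$, and margin $1/(D+1)$ at order 1. Any estimator that recovers the projectors within $\varepsilon$, up to order and with probability $2/3$ under both lexicons, needs $\Omega_D(n^{D/2})$ sentences.*

*Proof.* We use one label. The states $s_+$ and $s_-$ have balances $1$ and $-1$. For $j\in[D+1]$, the state $t_j$ has balance $-4j$.

Write $n=2h+1$, with $h\ge2(D+1)$. The grammar chooses $j$ uniformly. It outputs $t_j$, followed by a uniformly random ordering of $h+2j$ copies of $s_+$ and $h-2j$ copies of $s_-$. This satisfies the CP, and $\mu_*=1/(D+1)$.

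**Margin.** A difference of balances that is not divisible by 4 comes from only one ordered pair of states, so the proof of Theorem 5(a) applies to it. The other nonzero differences involve only the states $t_j$. No sentence contains two of them, so $C$ vanishes on these pairs, and (8) again gives the bound $1/(D+1)$.

**Lexicons.** The words are $\oplus,\ominus,a,b$ and $v_1,\dots,v_{D+1}$. Each of $s_+$ and $s_-$ emits its own sign with probability $3/4$ and the opposite sign otherwise. Put
$$\theta_j=(-1)^j\binom D{j-1}2^{-D-2}.$$
In the first lexicon, $t_j$ emits $v_j,a,b$ with probabilities $1/2$, $1/4+\theta_j$ and $1/4-\theta_j$. The second lexicon uses $-\theta_j$ instead.

The rows of $\oplus,\ominus$ and the $v_j$ show that all singular values are at least $1/2$. The two lexicons have different sets of columns, hence different sets of projectors, and these do not depend on $n$. So for small enough $\varepsilon$, a successful estimator distinguishes the two texts.

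**Distance between the texts.** Given $j$, the last $2h$ words are exchangeable. The number of occurrences of $\oplus$ has generating function $\varphi^{h+2j}\psi^{h-2j}$, where $\varphi=(1+3z)/4$ and $\psi=(3+z)/4$. Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients of a polynomial. The total variation distance between the texts is
$$\frac2{D+1}\Big\|\sum_j\theta_j\varphi^{h+2j}\psi^{h-2j}\Big\|_1=\frac{2^{-D-1}}{D+1}\Big\|\varphi^{h+2}\psi^{h-2-2D}(\varphi^2-\psi^2)^D\Big\|_1 .$$

We have $\varphi^2-\psi^2=(z-1)(z+1)/2$. The norm is submultiplicative, and $\varphi$, $\psi$ and $(z+1)/2$ have norm one. So the distance is at most $\|(z-1)\varphi^{\lfloor h/D\rfloor}\|_1^D$.

A binomial distribution is unimodal, so $\|(z-1)\varphi^M\|_1$ is twice the largest coefficient of $\varphi^M$, which is $O(M^{-1/2})$. The distance is therefore $O_D(n^{-D/2})$. With $N$ independent sentences it grows by a factor of at most $N$, and it must reach $1/3$. ∎

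## 8 Conclusion

The companionship principle leaves a trace in raw text that survives lexical ambiguity. With a full-rank lexicon and distinct balances, this trace determines the hidden language of every grammar. With bounded supertags and a margin, it yields a polynomial-time learner and a training loss that needs no annotations.

## Limitations

Conditional independence and full rank are substantive assumptions. Full rank requires at most as many states as words. It fails if, for example, agents and themes draw their nouns from exactly the same distribution. We do not claim that COGS or natural text satisfies these assumptions. We report no experiments, and our polynomial bounds are large.

The learner recovers unnamed classes. It does not recover label names or arcs, and it merges states with equal balances. Theorem 3 bounds the number of sentences but not the cost of optimizing over taggers. Theorem 4 gives no quantitative margin. Finally, for separated grammars that are not rigid, we prove that the language is identifiable but give no efficient algorithm.
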